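# On the Lasserre and Split-Cut Integrality Gaps of Graphic Matroid Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos showed that the projected rank relaxation of the matroid parity (MP) problem can have a large integrality gap after one round of Chvátal-Gomory cuts. We determine how much of this gap can survive repeated strengthening when the matroid is graphic and there are $n$ lines. At level $t$ of the Lasserre hierarchy, the gap can be $\Omega(n^{1/4}/t)$. For each fixed $\varepsilon>0$, this is tight when $t$ lies between a sufficiently large constant and $n^{1/4-\varepsilon}$. After $t$ rounds of split cuts, the gap can be $\Omega(\sqrt{n/t}/\log n)$. This is tight up to logarithmic factors when $\lceil\log_2 n\rceil<t\le n$. For series-parallel matroids, on the other hand, two Lasserre levels or $O(\log n)$ rounds of cuts give a bounded gap.

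## 1 Introduction

The matroid parity (MP) problem was introduced in the 1970s as a common extension of matching and matroid intersection. It is intractable in general, but even its weighted version can be solved in polynomial time for linearly represented matroids [10], and hence for graphic ones.

Linear programming has been less successful. Kaparis, Letchford and Mourtos [11] studied the relaxation defined by the "projected rank" inequalities. They proved that one round of Chvátal-Gomory (CG) cuts yields the integer hull when the matroid is laminar. They also gave a series-parallel instance with $n$ lines in which one round leaves an integrality gap of $n/2$. Earlier, Lee, Sviridenko and Vondrák [13] had shown that linearly many Sherali-Adams rounds can be needed to reach a constant gap.

The example in [11] is however easy to repair. Any two of its lines conflict, so only one clique inequality is missing. This inequality is obtained after $O(\log n)$ rounds of CG-cuts, or at the second Lasserre level. We ask whether every graphic instance can be repaired so cheaply, at least up to a constant factor.

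Our results, all for the projected rank relaxation, are as follows. First, we give explicit graphic instances with unit weights whose gap at Lasserre level $t$ is $\Omega(n^{1/4}/t)$. Second, we prove a matching upper bound for all weighted graphic instances, provided that $t_0(\varepsilon)\le t\le n^{1/4-\varepsilon}$. In particular, the worst-case gap is $\Theta(n^{1/4})$ at every sufficiently large fixed level. Third, we show that the worst-case graphic gap after $t$ rounds of CG-cuts or split cuts is $\sqrt{n/t}$ up to logarithmic factors, for $\lceil\log_2 n\rceil<t\le n$. Finally, we show that no such examples exist among series-parallel matroids.

The first result rests on a fact that may be of independent interest: sums of squares of bounded degree cannot certify that a forest on $k$ nodes has $o(k^{3/2})$ edges. We prove it without writing down a moment matrix. Instead, we construct a "Markov chain" in which some transitions have negative weight, but which still preserves low-degree sums of squares.

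Section 2 reviews the literature. Sections 3 to 5 deal with the Lasserre hierarchy, and Section 6 with cutting planes.

We write $y(S)$ for $\sum_{i\in S}y_i$, and identify sets with their incidence vectors. In a graph, $E(U)$ is the set of edges with both ends in $U$. A *star forest* is a forest whose components are stars, possibly single nodes. To *split* a node is to replace it with several copies and distribute its edges among them. Splitting preserves forests and star forests.

## 2 Literature Review

### 2.1 Matroid parity

Let $M$ be a matroid with ground set $F$ and rank function $r_M$. Let $\mathcal L$ be a partition of $F$ into $n$ pairs, called *lines*. A set of lines is *feasible* if its union is independent. Given non-negative weights on the lines, the MP problem asks for a feasible set of maximum weight.

Following [11], we let $P$ be the set of all $y\in[0,1]^{\mathcal L}$ that satisfy the *projected rank inequalities*

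$$\sum_{\ell\in\mathcal L}|S\cap\ell|\,y_\ell\le r_M(S)\qquad(S\subseteq F).\tag{1}$$

The *gap* of a relaxation is its optimal value divided by the integer optimum.

Fractional matroid parity goes back to Vande Vate [20]. When lines are treated as subspaces of a vector space, one can impose an inequality for every subspace (see [7]). This gives a stronger relaxation than $P$, to which our lower bounds do not apply.

### 2.2 Cutting planes

If $c$ is integral and $c^Ty\le\beta$ is valid for a polytope, then $c^Ty\le\lfloor\beta\rfloor$ is a *CG-cut*. A *split cut* [6] is an inequality that, for some integral $(\pi,\pi_0)$, holds at all points of the polytope satisfying

$$\pi^Ty\le\pi_0\quad\text{or}\quad\pi^Ty\ge\pi_0+1.\tag{2}$$

Every CG-cut is a split cut. A *round* adds all cuts of the given kind.

### 2.3 The Lasserre hierarchy

We reduce polynomials by the rule $y_\ell^2=y_\ell$. A *level-$t$ solution* [12] is a linear functional $\Lambda$ on the polynomials of degree at most $2t+1$ such that

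$$\Lambda(1)=1,\qquad \Lambda(g^2\sigma)\ge0$$

whenever $\deg g\le t$ and $\sigma$ is the slack of an inequality defining $P$. Taking $\sigma=y_\ell$ and $\sigma=1-y_\ell$ shows that $\Lambda(g^2)\ge0$. The level-$t$ relaxation consists of the resulting vectors $(\Lambda(y_\ell))_{\ell\in\mathcal L}$. The other usual conventions shift $t$ by a constant.

We also need a version without inequalities. Let $\mathcal S$ be a set of binary vectors. A function on $\mathcal S$ has *degree at most $t$* if it agrees on $\mathcal S$ with a polynomial of degree at most $t$. A *pseudo-expectation of order $t$* on $\mathcal S$ is a linear functional $\Lambda$ on the functions of degree at most $2t$, such that $\Lambda(1)=1$ and $\Lambda(g^2)\ge0$ whenever $g$ has degree at most $t$. If such a $g$ takes only the values 0 and 1, then $0\le\Lambda(g)\le1$, because $g$ and $1-g$ are their own squares.

### 2.4 Known lower bounds

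The closest results are those of [11] and [13], described above. For general packing problems, the number of rounds of split cuts needed to reach the integer hull is at least logarithmic in the gap [3]. Grigoriev's bound for the parity principle [8] implies that matching polytopes have large Lasserre rank. For matching, however, the gap tends to one as the level grows, even in the Sherali-Adams hierarchy [14].

We know of no earlier graphic instances on which an unbounded gap survives polynomially many Lasserre levels or rounds of CG-cuts.

### 2.5 Three classical results

* **Riesz's interpolation formula** [18]. Let $\varphi_j=(2j-1)\pi/(2N)$ for $j=1,\dots,2N$. There are reals $c_j$ with $\sum_j|c_j|=N$ such that $\tau'(0)=\sum_jc_j\tau(\varphi_j)$ for every trigonometric polynomial $\tau$ of degree at most $N$.
* **The Markov-Lukács theorem** [19]. A polynomial of degree $j$ that is non-negative on $[0,\Delta]$ is a sum of terms of degree at most $j$, each a square multiplied by $1$, $x$, $\Delta-x$ or $x(\Delta-x)$.
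* **Nash-Williams' theorem** [15]. The edges of a loopless multigraph can be partitioned into $q$ forests if $|E(X)|\le q(|X|-1)$ for every node set $X$ with $|X|\ge2$.

## 3 Pseudo-Expectations on Star Forests

Let $\mathcal S$ be the set of star forests in the complete graph on a set $V$ of $k\ge2$ nodes. Let $m=\sum_ey_e$ be the number of edges. Although $m\le k-1$ on $\mathcal S$, we will find pseudo-expectations that give $m$ a much larger value.

The idea is to keep inserting isolated edges. To insert $vw$, one must first delete the edges at $v$ and $w$. We cancel the effect of this deletion with a transition of negative weight, and conceal that transition by occasionally inserting a large star. The concealment works because a bounded polynomial of low degree cannot have a large derivative. That principle is familiar from degree lower bounds for the OR function [16] and the ordering principle [17].

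Fix $t\ge1$ and put $K=2(4t+1)^2$.

**Lemma 1** *There is a functional $\langle X\rangle=\sum_j\rho_jX(\theta_j)$, with finitely many weights $\rho_j\ge0$ and points $\theta_j\in(0,\frac12]$, such that $\langle\theta\rangle=1$, $\langle1\rangle\le K$, and*

$$h(0)^2\le K\,\langle\theta^2h(\theta)^2\rangle\tag{3}$$

*for every polynomial $h$ of degree at most $2t$.*

**Proof.** Apply Riesz's formula with $N=4t+1$ to $\tau(\varphi)=\sin\varphi\cdot h(\frac12\sin^2\varphi)$. Put $\theta_j=\frac12\sin^2\varphi_j$ and $\rho_j=|c_j|/(N\theta_j)$. Then $\langle\theta\rangle=1$. Since $|\sin\varphi_j|\ge\sin(\pi/(2N))\ge1/N$, we have $\theta_j\ge1/K$, and so $\langle1\rangle\le K$. By Cauchy-Schwarz,

$$h(0)^2=\tau'(0)^2\le N\sum_j|c_j|\,2\theta_jh(\theta_j)^2=K\langle\theta^2h(\theta)^2\rangle.\qquad\square$$

For $Y\in\mathcal S$ and $W\subseteq V$, let $Y-W$ be obtained by deleting all edges that meet $W$. For $v\notin W$, let

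$$Y^{v,W}=\big(Y-(W\cup\{v\})\big)\cup\{vw:w\in W\}.$$

Both operations map $\mathcal S$ into itself. Each fixes some coordinates and leaves the others unchanged, so composing a function with either does not increase its degree.

Assume for now that $K\le k$, and put $p=1/(8\sqrt{Kk})$. Let $\mathbb E_\theta$ denote expectation over a random set $W\subseteq V$ that contains each node independently with probability $\theta$. We omit braces around single nodes. Define an operator $Q$ on the functions on $\mathcal S$ by

$$\begin{aligned}
Qf(Y)={}&\sum_v\big[f(Y-v)-f(Y)\big]\\
&+\big\langle\mathbb E_\theta[f(Y-W)-f(Y)]\big\rangle\\
&+\frac1k\sum_v\big\langle\mathbb E_\theta\big[f(Y^{v,W\setminus v})+f(Y-(W\cup v))-2f(Y)\big]\big\rangle\\
&+p\sum_{\{v,w\}}\big[f(Y^{v,w})-f(Y-\{v,w\})\big].
\end{aligned}\tag{4}$$

The last sum is over unordered pairs of distinct nodes. It is well defined because $Y^{v,w}=Y^{w,v}$. Note that $Q1=0$ and that $Q$ does not increase degrees.

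The following lemma is the key step. Its proof uses the *carré du champ* $Q(g^2)-2gQg$ from the theory of Markov generators [2].

**Lemma 2** *There is an $\eta>0$ such that, for every $g$ of degree at most $t$, the function $g^2+\eta Q(g^2)$ is a sum of squares of functions of degree at most $t$.*

**Proof.** Given $g$ and $Y$, define

$$\Phi(W)=g(Y-W)-g(Y),\qquad \Phi_v(W)=g(Y^{v,W})-g(Y),$$

where $\Phi_v$ is defined on the subsets of $V\setminus v$. These functions have the following properties:

1. Each has degree at most $2t$ in the incidence vector of $W$.
2. $\Phi(\emptyset)=0$, $\Phi_v(\emptyset)=\Phi(v)$ and $\Phi_v(w)=\Phi_w(v)$.

The first holds because the status of an edge depends only on which of its two ends lie in $W$. Let $\mathcal V$ be the vector space of all tuples $(\Phi,(\Phi_v)_{v\in V})$ with these two properties. This space depends on neither $g$ nor $Y$.

Since the coefficients in (4) sum to zero, $Qg(Y)$ is given by a fixed linear form on $\mathcal V$. For the same reason, the value of $Q(g^2)-2gQg$ at $Y$ is given by the quadratic form $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3+\Gamma_4$, where

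$$\begin{aligned}
\Gamma_1&=\sum_v\Phi(v)^2,\\
\Gamma_2&=\langle\mathbb E_\theta\Phi(W)^2\rangle,\\
\Gamma_3&=\frac1k\sum_v\big\langle\mathbb E_\theta[\Phi_v(W\setminus v)^2+\Phi(W\cup v)^2]\big\rangle,\\
\Gamma_4&=p\sum_{\{v,w\}}\big[\Phi_v(w)^2-\Phi(\{v,w\})^2\big].
\end{aligned}$$

We will show that $\Gamma$ is positive definite on $\mathcal V$. Put

$$a_{vw}=\Phi_v(w)-\Phi(\{v,w\}),\qquad b_{vw}=\Phi(\{v,w\})-\Phi(v)-\Phi(w).$$

Both are symmetric in $v$ and $w$. Also put $A_v=\sum_{w\ne v}a_{vw}$. The summand in $\Gamma_4$ equals

$$a_{vw}^2+2a_{vw}\big(b_{vw}+\Phi(v)+\Phi(w)\big)\ \ge\ -b_{vw}^2+2a_{vw}\big(\Phi(v)+\Phi(w)\big).$$

Summing over all pairs, and using $2p\,\Phi(v)A_v\ge-\Phi(v)^2-p^2A_v^2$, we obtain

$$\Gamma_4\ge-\Gamma_1-p\sum_{\{v,w\}}b_{vw}^2-p^2\sum_vA_v^2.\tag{5}$$

First we bound the $b_{vw}$. Let $h_{vw}(\theta)=\mathbb E_\theta[\partial_v\partial_w\Phi(W)]$, where $\partial_v\Phi(W)=\Phi(W\cup v)-\Phi(W\setminus v)$. This is a polynomial of degree at most $2t$, and $h_{vw}(0)=b_{vw}$. The functions

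$$\frac{(1_{v\in W}-\theta)(1_{w\in W}-\theta)}{\theta(1-\theta)}$$

are orthonormal under $\mathbb E_\theta$. Their inner products with $\Phi$ are $\theta(1-\theta)h_{vw}(\theta)$. For $\theta\le\frac12$, Bessel's inequality therefore gives $\theta^2\sum h_{vw}(\theta)^2\le4\,\mathbb E_\theta\Phi(W)^2$. By (3),

$$p\sum_{\{v,w\}}b_{vw}^2\le4Kp\,\Gamma_2\le\tfrac12\Gamma_2.\tag{6}$$

Next we bound the $A_v$. The polynomial

$$q_v(\theta)=\mathbb E_\theta[\Phi_v(W\setminus v)-\Phi(W\cup v)]$$

has degree at most $2t$, with $q_v(0)=0$ and $q_v'(0)=A_v$. Applying (3) to $q_v(\theta)/\theta$ gives

$$A_v^2\le K\langle q_v^2\rangle\le2K\big\langle\mathbb E_\theta[\Phi_v(W\setminus v)^2+\Phi(W\cup v)^2]\big\rangle.$$

Hence

$$p^2\sum_vA_v^2\le2Kkp^2\,\Gamma_3=\tfrac1{32}\Gamma_3.\tag{7}$$

By (5)–(7), we have $\Gamma\ge\frac12(\Gamma_2+\Gamma_3)$. Every set $W$ has positive probability, so $\Gamma$ is positive definite.

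We can therefore choose $\eta>0$ so that the form $\Gamma-\eta(Qg)^2$ is positive semidefinite on $\mathcal V$. It is then a sum of squares of fixed linear combinations of the values $\Phi(W)$ and $\Phi_v(W)$. For a given $g$, each of these values is a function of $Y$ of degree at most $t$. The lemma now follows from the identity

$$g^2+\eta Q(g^2)=(g+\eta Qg)^2+\eta\big(\Gamma-\eta(Qg)^2\big).\qquad\square$$

**Theorem 1** *For all $k\ge2$ and $t\ge1$, there is a pseudo-expectation $\Lambda$ of order $t$ on $\mathcal S$ with*

$$\Lambda(m)\ge\frac{\sqrt k}{1400\,t}\,(k-1).$$

**Proof.** Note that $K\le50t^2$. If $K>k$, evaluation at a spanning star suffices. So assume that $K\le k$.

We apply (4) to an edge variable $y_e$. Put $\delta=\langle2\theta-\theta^2\rangle\in[0,2]$. The four lines of (4) contribute, respectively,

$$-2y_e,\qquad-\delta y_e,\qquad\frac2k-\frac{2(k-2)\delta+4\langle1\rangle}{k}\,y_e,\qquad p.$$

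Thus $Qm=(p+2/k)\binom k2-cm$ for some $c\in[2,12]$.

Let $m^*\le\binom k2$ be the supremum of $\Lambda(m)$ over all pseudo-expectations of order $t$. If $\Lambda$ is one of them, then so is $f\mapsto\Lambda(f+\eta Qf)$, by Lemma 2. Hence

$$\Lambda(m)+\eta\Big[(p+2/k)\tbinom k2-c\,\Lambda(m)\Big]\le m^*.$$

Letting $\Lambda(m)$ tend to $m^*$ gives

$$m^*>\frac p{12}\binom k2=\frac{k-1}{192}\sqrt{\frac kK}.$$

Since $192\sqrt{50}<1400$, the result follows. $\square$

Every monomial containing a cycle vanishes on $\mathcal S$. Theorem 1 therefore also limits sum-of-squares proofs in extremal graph theory. For example, deriving the bound $O(k^{4/3})$ for graphs without 6-cycles, from the equations $y_e^2=y_e$ and the vanishing of the 6-cycle monomials, requires degree $\Omega(k^{1/6})$.

## 4 From Star Forests to Graphic MP

Given a loopless multigraph $H$, subdivide each edge once and let its two halves form a line. We call the resulting graphic instance, with unit weights, the *subdivided instance* of $H$. We identify its lines with the edges of $H$. Its feasible sets are then the forests of $H$.

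Consider a set $S\subseteq F$. Let $A$ be the set of lines contained in $S$, and $B$ the set of lines with exactly one element in $S$. Then $r_M(S)=|B|+|A|+r_H(A)$, where $r_H$ is the rank function of the graphic matroid of $H$. So the slack of (1) is

$$\sum_{e\in B}(1-y_e)+\big(|A|+r_H(A)-2y(A)\big).\tag{8}$$

**Lemma 3** *Let $H$ be the complete graph on $V$. On $\mathcal S$, every slack (8) is a sum of squares of functions of degree at most 25.*

**Proof.** Each $1-y_e$ is a square, so we need only consider the second term in (8). It is additive over the components of $A$, and deleting a pendant edge $e$ reduces it by $2(1-y_e)$. We may therefore assume that $A$ is connected, with node set $U$ and minimum degree at least two. In particular, $|A|+|U|\ge6$.

Split each node of degree $d$ in $A$ into $\lceil d/5\rceil$ copies of degree at most five. Since $\lceil d/5\rceil\le(d+2)/4$ for $d\ge2$, the new graph has $k'\le(|A|+|U|)/2$ nodes.

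For $y\in\mathcal S$, the selected edges of $A$ form a star forest in the new graph. Let $s_v\le6$ be the number of nodes in the star containing $v$. Then $y(A)=\sum_v(1-1/s_v)$, and so

$$|A|+|U|-1-2y(A)=\Big(|A|+|U|-1-\tfrac53k'\Big)+2\sum_v\Big(\frac1{s_v}-\frac16\Big).$$

The first bracket is a constant, and it is at least $(|A|+|U|)/6-1\ge0$. Each term $1/s_v-1/6$ is non-negative and depends only on the edges of the new graph that meet a neighbour of $v$. There are at most 25 such edges, so the square root of the term has degree at most 25. $\square$

We can now state our main result.

**Theorem 2** *For all $n,t\ge1$, there is a graphic MP instance, with unit weights and at most $n$ lines, whose gap at Lasserre level $t$ is at least*

$$\frac{n^{1/4}}{1400\,(t+25)}.$$

**Proof.** Let $k$ be the largest integer with $\binom k2\le n$, so that $k\ge\sqrt n$. The subdivided instance of the complete graph on $k$ nodes has optimum $k-1$. Take the pseudo-expectation of order $t+25$ from Theorem 1, and apply it to polynomials by restricting them to $\mathcal S$. By Lemma 3, and since $y_e$ and $1-y_e$ are squares, it is a level-$t$ solution. Its objective value is $\Lambda(m)$. $\square$

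## 5 A Matching Upper Bound

Now let $M$ be the graphic matroid of an arbitrary graph $G$, with arbitrary lines. For a node set $U$, let $\mathcal L(U)$ be the set of lines that are paths of length two with both end-nodes in $U$. If we replace each such path by an edge joining its ends, then every feasible subset of $\mathcal L(U)$ becomes a forest on $U$.

The next lemma shows that these sets control the gap.

**Lemma 4** *Suppose that $y\in P$ vanishes on every line that is infeasible on its own, and that $y(\mathcal L(U))\le D|U|$ for all $U$. Then, for any non-negative weights, the value of $y$ is at most $4(1+D)$ times the integer optimum.*

**Proof.** Let $B$ be a maximal feasible subset of some $S\subseteq\mathcal L$. Let $U$ be the set of nodes covered by $B$, so that $|U|\le4|B|$. By (1), the lines with an edge in $E(U)$ contribute at most $|U|$ to $y(S)$.

Let $\ell$ be any other line of $S$ with $y_\ell>0$. Adding $\ell$ to $B$ creates a cycle, which passes through a node outside $U$. Both edges of $\ell$ must meet at that node. Their other ends are distinct, and must be covered by $B$. Thus $\ell\in\mathcal L(U)$, and we conclude that $y(S)\le4(1+D)|B|$.

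Now run the greedy algorithm in order of non-increasing weight. For each initial segment $S$ of this order, it selects a maximal feasible subset of $S$. Multiply the inequality for each segment by the drop in weight at its end, and add. $\square$

We now need a sum-of-squares version of the Moore bound for irregular graphs [1]. The idea of weighting a node by the reciprocal of its degree plus a constant is due to Hsieh, Kothari and Mohanty [9]. Here the reciprocal has to be approximated by a polynomial.

**Lemma 5** *There is an absolute constant $c$ with the following property. Let $H$ be a simple graph with $k$ nodes and maximum degree at most $\Delta$, where $\Delta\ge1$. Let $r\ge2$ be even, and let $a$ satisfy $a\ge128r$ and $a^{r/2}\ge4k$. Then every pseudo-expectation $\Lambda$ of order at least $cr(1+\sqrt{\Delta/a})$ on the forests of $H$ satisfies*

$$\Lambda\Big(\sum_ey_e\Big)\le4k\sqrt{2ra}.$$

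**Proof.** Let $s=\lceil\sqrt{\Delta/a}\,\rceil$, and let $T_s$ be the Chebyshev polynomial of degree $s$. We have $T_s(1+2a/\Delta)\ge1+2s^2a/\Delta\ge3$. Hence

$$\psi(x)=\frac{3}{4(x+a)}\left(1-\frac{T_s(1-2x/\Delta)}{T_s(1+2a/\Delta)}\right)$$

is a polynomial of degree $s-1$ with $\frac12\le(x+a)\psi(x)\le1$ on $[0,\Delta]$. Put $d_v=\sum_uy_{uv}$, $\gamma_v=d_v+a$ and $\psi_v=\psi(d_v)$.

Both $d_v$ and $\Delta-d_v$ are sums of squares of affine functions. Consider a product of $O(r)$ factors, each either an edge variable or of the form $f(d_v)$, where $f$ has degree $O(s)$ and is non-negative on $[0,\Delta]$. By the Markov-Lukács theorem, the product is a sum of squares of functions of degree $O(rs)$. For $c$ large enough, $\Lambda$ is thus non-negative on it. It follows that replacing one such $f$ by a larger one cannot decrease the value of $\Lambda$. We use this repeatedly below.

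For $0\le j\le r$, define

$$\mu_j=\Lambda\Big(\sum_{v_0,\dots,v_j}\gamma_{v_0}\gamma_{v_j}\prod_{i=0}^j\psi_{v_i}\prod_{i=1}^jy_{v_{i-1}v_i}\Big),$$

where the sum is over the walks of length $j$ in $H$. Writing $\bar m=\Lambda(\sum_ey_e)$, we have

$$ka/2\le\mu_0\le2\bar m+ka,\qquad\mu_1\ge\bar m/2.\tag{9}$$

We may assume that $\bar m>0$, so that $\lambda=\mu_1/\mu_0$ is positive.

Define $z^0_v=\gamma_v$ and $z_v^{i+1}=\sum_uy_{uv}\psi_uz_u^i$. Then $\mu_{i+j}=\Lambda(\sum_v\psi_vz_v^iz_v^j)$, so the matrix $(\mu_{i+j})_{0\le i,j\le r/2}$ is positive semidefinite. Its $2\times2$ principal minors give $\mu_0\mu_2\ge\mu_1^2$ and $\mu_{2i-2}\mu_{2i+2}\ge\mu_{2i}^2$. By induction,

$$\mu_r\ge\lambda^2\mu_{r-2},\qquad\mu_r\ge\lambda^r\mu_0.\tag{10}$$

Next we bound $\mu_r$ from above. There are three kinds of walks.

(i) A non-backtracking walk that is not a path contains a cycle, and contributes zero.

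(ii) A path contributes at most $a^{1-r}$ times the value of $\Lambda$ on its edge monomial. For fixed ends, the sum of these monomials takes only the values 0 and 1 on forests. So the paths contribute at most $k^2a^{1-r}$ in total.

(iii) Fix $i$ and consider the walks with $v_{i-1}=v_{i+1}$. They give the sum defining $\mu_{r-2}$, with an extra factor $\psi_v\sum_uy_{uv}\psi_u$ at $v=v_{i-1}$. Replacing $\psi_u$ by $1/a$, and then $\psi_vd_v$ by 1, shows that they contribute at most $\mu_{r-2}/a$.

Since every walk contributes a non-negative amount,

$$\mu_r\le k^2a^{1-r}+r\mu_{r-2}/a.$$

Suppose that $\lambda^2>2r/a$. Then (10) gives $\mu_r\le2k^2a^{1-r}$, whereas (9) and (10) give $\mu_r>\frac12ka^{1-r/2}$. This contradicts $a^{r/2}\ge4k$. Hence $\lambda\le\sqrt{2r/a}\le1/8$, and (9) yields

$$\bar m/2\le\lambda(2\bar m+ka)\le\bar m/4+k\sqrt{2ra}.\qquad\square$$

**Theorem 3** *For every $\varepsilon>0$ there are constants $t_0$ and $C$ such that, if $t_0\le t\le n^{1/4-\varepsilon}$, then every weighted graphic MP instance with at most $n$ lines has gap at most $Cn^{1/4}/t$ at Lasserre level $t$.*

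**Proof.** Let $\Lambda$ be a level-$t$ solution. Let $B$ be an infeasible set of at most $t$ lines, and put $g=\prod_{\ell\in B}y_\ell$. The slack of (1) for the union of $B$, multiplied by $g^2$, is a negative multiple of $g$. So $\Lambda(g)\le0$, and since $g=g^2$, we get $\Lambda(g)=0$. The monomials of feasible sets are linearly independent as functions on the feasible sets. Hence $\Lambda$ induces a pseudo-expectation of order $\lfloor t/2\rfloor$ on the feasible sets.

Fix $U$ with $\mathcal L(U)\ne\emptyset$. Let $H$ be the simple graph formed by the pairs $uv$ in $U$ with $\mathcal L(\{u,v\})\ne\emptyset$. It has at most $n$ edges. Split its nodes into as few copies as possible of degree at most $\Delta=\lceil\sqrt n\,\rceil$. If $|U|\le\Delta$, no splitting is needed. Otherwise, at most $2n/\Delta\le2|U|$ nodes are added. So the resulting graph has $k\le\min\{3|U|,2n\}$ nodes.

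The linear map $x_{uv}=y(\mathcal L(\{u,v\}))$ sends feasible sets to forests of this graph. It therefore gives a pseudo-expectation of order $\lfloor t/2\rfloor$ on those forests.

Let $r$ be the least even integer with $r\ge1/\varepsilon$. Let $a=C_1\sqrt n/t^2$, where $C_1\ge128r$. Then $a\ge C_1n^{2\varepsilon}$, so $a\ge128r$ and $a^{r/2}\ge8n\ge4k$. The order required by Lemma 5 is at most $cr(1+t\sqrt{2/C_1})$. This is at most $\lfloor t/2\rfloor$ if $C_1$ and $t_0$ are large enough in terms of $\varepsilon$. We obtain

$$\Lambda\big(y(\mathcal L(U))\big)\le12\sqrt{2rC_1}\;\frac{n^{1/4}}t\,|U|.$$

The result follows from Lemma 4. $\square$

**Corollary 1** *For fixed $\varepsilon>0$ and $t_0(\varepsilon)\le t\le n^{1/4-\varepsilon}$, the worst-case gap at Lasserre level $t$, over graphic MP instances with at most $n$ lines, is $\Theta(n^{1/4}/t)$.*

## 6 Integrality Gaps after Many Rounds of Cuts

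We now return to the setting of [11, Proposition 2]. For cutting planes, the exponent turns out to be $1/2$. The lower bound follows the approach, standard in proof complexity (e.g., [4]), of protecting a fractional point by means of the local sparsity of a random instance.

**Theorem 4** *For $n\ge2$ and $1\le t\le n$, there is a graphic MP instance, with unit weights and $n$ lines, whose gap after $t$ rounds of split cuts is $\Omega(\sqrt{n/t}/\log n)$.*

**Proof.** Put $k=\lceil10\sqrt{nt}\,\rceil$, $b=1+\lceil\log_2k\rceil$ and $\alpha=1/(4b)$. Call a node set *small* if it has at most $16bt$ nodes. Form a multigraph $H$ on $k$ nodes by choosing $n$ pairs independently and uniformly. The probability that some small set $U$ has $|E(U)|>b|U|$ is at most

$$\sum_{u=1}^{16bt}\binom ku\binom n{bu}\Big(\frac uk\Big)^{2bu}\le\sum_{u=1}^{16bt}\left[k\Big(\frac{enu}{bk^2}\Big)^b\right]^u\le\sum_{u=1}^{16bt}2^{-u}<1.$$

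Fix an $H$ with no such set, and take its subdivided instance.

Let $f(U)=2b|U|-|E(U)|$, so that $f(U)\ge b|U|$ for small $U$. Call a small set *closed* if no small superset has a smaller value of $f$. For a forest $T\subseteq E(U)$, let $y^{U,T}$ agree with $T$ on $E(U)$ and equal $\alpha$ elsewhere.

We claim that, for $0\le j\le t$, the point $y^{U,T}$ survives $j$ rounds whenever $U$ is closed and $f(U)\le16b^2(t-j)$. For $j=0$, we have $2y^{U,T}(A)\le|A|+|A\cap T|\le|A|+r_H(A)$ for all $A$. So $y^{U,T}\in P$, by (8).

Let $j\ge1$, and consider a disjunction (2) that $y^{U,T}$ violates. Let $Z$ consist of $4b$ edges outside $E(U)$ on which $\pi$ is non-zero, or of all such edges if there are fewer. Since $|U|\le16b(t-1)$, adding the ends of $Z$ to $U$ gives a small set. Among the small supersets of that set, let $W$ minimise $f$. Then $W$ is closed and $f(W)\le f(U)+16b^2$.

Let $H'$ be the graph with node set $W$ and edge set $N=E(W)\setminus E(U)$, with $U$ shrunk to one node if it is non-empty. Consider a set $X$ of at least two nodes of $H'$. If $X$ contains the shrunk node, it spans at most $2b(|X|-1)$ edges, because $U$ is closed. Otherwise it spans at most $b|X|\le2b(|X|-1)$ edges. By Nash-Williams' theorem, $N$ can be partitioned into $2b$ forests of $H'$.

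Let $R$ be the convex hull of the points $y^{W,T\cup T'}$, where $T'$ ranges over the forests of $H'$. By induction, all of $R$ survives $j-1$ rounds. The partition shows that $R$ contains every point that agrees with $y^{U,T}$ outside $N$ and has its other coordinates in $[0,2\alpha]$. In particular, $y^{U,T}\in R$. There are two cases.

(i) $|Z|<4b$. Then $\pi^Ty$ is an integer at every point generating $R$, so all of these points satisfy (2).

(ii) $|Z|=4b$. Add $\alpha\,\mathrm{sign}(\pi_e)$ to every coordinate $e\in Z$ of $y^{U,T}$, or subtract it from every such coordinate. This gives two points of $R$ with midpoint $y^{U,T}$. It changes $\pi^Ty$ by at least one in each direction, so both points satisfy (2).

In either case, no split cut from this disjunction removes $y^{U,T}$. This proves the claim.

The empty set is closed, so the vector with all entries $\alpha$ survives $t$ rounds. The integer optimum is less than $k$. The gap is therefore at least $n/(4bk)$. $\square$

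For the upper bound, we use a standard averaging argument (cf. [5]).

**Lemma 6** *Suppose that no feasible subset of $S\subseteq\mathcal L$ has more than $q\ge1$ lines. If $|S|\le q+2^{i/q}$ for an integer $i\ge0$, then $y(S)\le q$ holds after $i+1$ rounds of CG-cuts.*

**Proof.** For a subset $S'$ of $q+1$ lines, (1) gives $2y(S')\le2q+1$. One round then gives $y(S')\le q$. Suppose that this bound holds for all subsets of size $j>q$, and let $j'=j+\lceil j/q\rceil-1$. Averaging gives $y(S')\le qj'/j<q+1$ for all subsets of size at most $j'$, and one more round gives $y(S')\le q$. Finally, $j'-q\ge(1+1/q)(j-q)\ge2^{1/q}(j-q)$. $\square$

Note also that one round forces $y_\ell=0$ for every line that is infeasible on its own.

**Proposition 1** *If $n\ge2$ and $\lceil\log_2n\rceil<t\le n$, then every weighted graphic MP instance with $n$ lines has gap $O(\sqrt{(n\log n)/t})$ after $t$ rounds of CG-cuts.*

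**Proof.** Let $q=\lfloor(t-1)/\lceil\log_2n\rceil\rfloor\ge1$. By Lemma 6, $y(\mathcal L(U))\le|U|-1$ whenever $2\le|U|\le q+1$. For larger $U$, averaging over the subsets of size $q+1$ gives $y(\mathcal L(U))\le|U|^2/(q+1)$. We also have $y(\mathcal L(U))\le n$. The geometric mean of these two bounds is $|U|\sqrt{n/(q+1)}$. Now apply Lemma 4. $\square$

Lastly, we explain why our examples could not be series-parallel, as the one in [11] is.

**Proposition 2** *Let $M$ be the graphic matroid of a planar graph, for example a series-parallel matroid. For any lines and non-negative weights, the gap is $O(1+n/2^t)$ after $t\ge1$ rounds of CG-cuts, and at most 32 at Lasserre level two.*

**Proof.** Suppose that $y\in P$ satisfies $y(\mathcal L(\{u,v\}))\le\omega$ for all pairs $u,v$. By Lemma 6 with $q=1$, this holds with $\omega=1+n/2^{t-1}$ after $t$ rounds. It holds with $\omega=1$ at level two. Indeed, a level-two solution induces a pseudo-expectation of order one on the feasible sets, where $y(\mathcal L(\{u,v\}))$ is 0 or 1.

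Fix $U$. By (1), the lines of $\mathcal L(U)$ whose middle node lies in $U$ contribute at most $|U|/2$ to $y(\mathcal L(U))$. If a node $z\notin U$ has $j_z$ neighbours in $U$, then the lines with middle node $z$ contribute at most $j_z/2$, again by (1).

Let $Z$ be the set of nodes outside $U$ with $j_z\ge3$. Euler's formula for bipartite planar graphs gives $\sum_{z\in Z}j_z\le2(|U|+|Z|)$, and hence $\sum_{z\in Z}j_z\le6|U|$. The pairs of neighbours of the nodes with $j_z=2$ form a simple planar graph on $U$, so there are at most $3|U|$ such pairs.

Altogether, $y(\mathcal L(U))\le(4+3\omega)|U|$. The result follows from Lemma 4. $\square$

Several questions remain open. One could try to remove the logarithmic factors between Theorem 4 and Proposition 1, or to extend Theorem 3 to levels close to $n^{1/4}$. It would also be interesting to know whether a polynomial gap persists on graphic instances when the Lasserre hierarchy is applied after many rounds of cuts.
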